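\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rl}{\underline{\R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Let}{\coloneqq}
\newcommand{\opt}{_\star}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\V}{\mathsf{V}}
\DeclareMathOperator{\TV}{TV}

\title[Memory--replay trade-offs in offline RL]{Memory--Replay Trade-offs in Offline Reinforcement Learning with Max-Plus-Linear Approximation}
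\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether fitted Q-iteration (FQI) can be replaced by an algorithm that keeps a small summary of the data instead of rereading them. We consider deterministic problems with horizon $H=1/(1-\gamma)\ge2$ whose optimal Q-function is max-plus-linear in $p$ known features, and algorithms with $S$ bits of memory. If the samples are independent and each feature attains the maximum with probability at least $\kappa$, then about $1/\kappa$ samples determine an $\epsilon$-accurate policy. We show that any algorithm reading them in passes or by uniform replay nevertheless needs $\Omega(k/\kappa)$ reads in the worst case, where $k=H\ln(1/\epsilon)$, provided $p\gtrsim k\ln(2kS)$ and $1/\kappa$ exceeds a fixed polynomial in $k$ and $S$. An incremental max-plus FQI matches this bound up to a factor $\ord(\ln p)$. For data sets of arbitrary length and order in which each feature attains the maximum at least once, we show that the optimal number of passes is $1+\min\{H,p/\ln S\}\ln(1/\epsilon)$ up to a factor $\ord(\ln H)$. This holds for $p\ge8$, $\epsilon\le\min\{1/4,1/H\}$, and $S$ above a fixed polynomial in $p\ln(1/\epsilon)$.
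\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Value-based methods in reinforcement learning (RL) use each observed transition many times. Fitted Q-iteration (FQI) sweeps through the whole data set in every iteration~\cite{Ernst05}, and Q-learning with experience replay draws stored transitions at random~\cite{Lin92,Mnih15}. The reason is that the regression target of a transition depends on the current Q-function and becomes outdated when that function changes. The amount of replay is a major cost and an important design choice~\cite{Fedus20}.

Rereading is sometimes unnecessary. Least-squares temporal difference learning evaluates a fixed policy from a matrix and a vector accumulated in one pass~\cite{Bradtke96}. In the tabular case with a generative model, variance-reduced Q-learning attains the minimax rate, up to logarithmic factors, without storing samples~\cite{Wainwright19}. It is natural to ask whether control with function approximation admits a similar shortcut.

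\emph{Max-plus (MP)}-linear approximation is a promising candidate. Liu and Kolarijani~\cite{Liu24} introduced the MP-FQI algorithm, which contracts by the discount factor $\gamma$ in each pass. Building on~\cite{Akian08}, they also introduced a variational version, v-MP-FQI, which compresses the data in one pass into two $q\times p$ matrices. Here $p$ is the number of features and $q$ is the number of test functions. Their analysis leaves open what this compression loses. Can suitable test functions, or any other small summary, give the accuracy of MP-FQI? If not, how often must the data be read?

In this paper, we answer both questions up to logarithmic factors. We work with deterministic problems whose optimal Q-function is exactly MP-linear, so that neither noise nor approximation error is responsible for the lower bounds. Let $H=1/(1-\gamma)\ge 2$, let $\epsilon$ be the accuracy, and let $S$ be the memory in bits. Our \textbf{contributions} are the following.
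\textbf{(i)}~For independent samples in which each feature attains the maximum with probability at least $\kappa$, about $1/\kappa$ samples suffice (Proposition~\ref{prop:inc}). However, any algorithm that uses passes or uniform replay needs $\Omega(k/\kappa)$ reads, where $k\asymp H\ln(1/\epsilon)$, if $p\gtrsim k\ln(2kS)$ and $1/\kappa$ is polynomially large in $k$ and $S$ (Theorem~\ref{thm:iid}). An incremental form of MP-FQI is then optimal up to a factor $\ord(\ln p)$.
\textbf{(ii)}~For samples in arbitrary order, in which each feature attains the maximum at least once, we give an algorithm with a selective buffer that makes $1+\ord(p\ln(H/\epsilon)/\ln S)$ passes once $S$ exceeds a polynomial in $p\ln(H/\epsilon)$ (Theorem~\ref{thm:buffer}). Its running time is exponential in $p$.
\textbf{(iii)}~In the latter setting, for $p\ge8$ and $\epsilon\le\min\{1/4,1/H\}$, the better of the two algorithms is optimal up to a factor $\ord(\ln H)$ in the worst case over data sets of all sizes (Theorem~\ref{thm:order} and Corollary~\ref{cor:passes}). For $p\ge 8$ and small $\epsilon$, one pass requires $(1/\epsilon)^{\Omega(p)}$ bits (Corollary~\ref{cor:one}).

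Lower bounds on the convergence rate of value iteration are known for methods whose iterates satisfy a span condition~\cite{Goyal23,Lee23}. Our bounds restrict only the memory and the access to the data. We are not aware of earlier bounds of this type for offline RL with a realizable parametric class.

The proofs build on ideas from streaming and communication complexity. Pointer chasing~\cite{Nisan93} is the standard source of pass lower bounds, e.g., for graph problems~\cite{Guruswami16}. Nested constructions give such bounds for linear programs of fixed dimension~\cite{Guha08,Assadi19}, and random orders are treated in~\cite{Chakrabarti16a}. Hiding a repeated item among independent ones is the needle problem~\cite{Crouch16,Lovett23,Braverman24}. Uniform replay is close to the random-query model~\cite{Raz20,Dinur24}. We add two ingredients. The first is an encoding of long pointer chains into exactly realizable Bellman equations with few parameters. The second is a simulation argument showing that, on independent data, a small-memory algorithm can only follow such a chain one link at a time.

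Section~\ref{sec:prelim} describes the problem and the encoding. Section~\ref{sec:iid} treats independent samples, and Section~\ref{sec:order} treats samples in arbitrary order. Section~\ref{sec:final} discusses the limitations. The proofs are collected in Appendix~\ref{app:proof}.

\textbf{Notations.}
We write $\Rl=\R\cup\{-\infty\}$ and $[1:n]=\{1,\ldots,n\}$. The $j$-th entry of a vector $v$ is $[v]_j$, the all-one vector is $e$, and vector inequalities are entrywise. For $v,w\in\Rl^p$, the MP product is $v\boxtimes w=\max_j\{[v]_j+[w]_j\}$. The symbols $\lfloor\cdot\rfloor_\eta$ and $\lceil\cdot\rceil_\eta$ denote entrywise rounding down and up to multiples of $\eta$; both leave $-\infty$ unchanged. Total variation distance is denoted by $\TV$, and entropy is measured in nats. All constants in asymptotic notation are absolute.

\section{Problem statement and preliminaries}\label{sec:prelim}

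This section specifies the control problems and the class of algorithms, and states three lemmas.

\subsection{Offline RL with MP-linear approximation}
Consider a Markov decision process (MDP) with state space $\X$, finite action space $\U$, reward function $r$ on $\Z=\X\times\U$, and discount factor $\gamma\in[1/2,1)$. Let $Q\opt$ be its optimal Q-function. Given features $f:\Z\to\Rl^p$, define $Q_\theta(z)\Let f(z)\boxtimes\theta$ for $\theta\in\R^p$.

\begin{As}[Realizability]\label{as:real}
The transitions are deterministic and $|r|\le1$. The features take values in $[-1,1]\cup\{-\infty\}$, and at least one of them is finite at each $z\in\Z$. Moreover, $Q\opt=Q_{\theta\opt}$ for some $\theta\opt\in[-1,1]^p$.
\end{As}

The data set consists of $n$ transitions $(z_i,r_i,x_i^+)$. Feature $j$ is \emph{tight} at $z$ if $[f]_j(z)+[\theta\opt]_j=Q\opt(z)$. Several features may be tight at the same point. A set of samples is \emph{covering} if each feature is tight at one of its points $z_i$. A distribution on $\Z$ is \emph{$\kappa$-covering} if each feature is tight with probability at least $\kappa$.

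Fix $\epsilon\in(0,1/4]$. The goal is to find a policy $\pi:\X\to\U$ that is \emph{$\epsilon$-accurate}, that is,
\[
Q\opt\big(x,\pi(x)\big)\ge\max_{u}Q\opt(x,u)-\epsilon,\quad\forall x\in\X .
\]
A policy whose return is within $\epsilon$ of the optimum from every state is $\epsilon$-accurate. So is a greedy policy for $Q_\theta$ if the entries of $\theta-\theta\opt$ lie in an interval of length $\epsilon$. Our lower bounds therefore apply to both policy optimization and parameter estimation. Conversely, an $\epsilon$-accurate policy loses at most $H\epsilon$ in return.

\subsection{Max-plus FQI}
Sample $i$ enters MP-FQI through the vectors $F_i,G_i\in\Rl^p$ given by
\[
[F_i]_j=[f]_j(z_i),\qquad [G_i]_j=r_i+\gamma\max_u\,[f]_j(x_i^+,u).
\]
The algorithm iterates the operator
\[
[\mathbf D\theta]_j=\min_{i:\,[F_i]_j>-\infty}\big\{G_i\boxtimes(\gamma\theta)-[F_i]_j\big\},
\]
which is a $\gamma$-contraction in the $\infty$-norm when each feature is finite at some sample~\cite[Thm.~3.4]{Liu24}. One evaluation of $\mathbf D$ takes one pass.

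\subsection{Algorithms with limited memory}
An algorithm with $S$ bits of memory has a state in $\{0,1\}^S$. At each \emph{read}, it receives one sample and updates its state. After $T$ reads, it outputs a policy determined by its state. The updates and the output may be arbitrary functions, which may depend on the time, a random seed, and $\Z,f,\gamma,\epsilon,\kappa,n$. We consider two ways of reading the data:
\begin{itemize}
\item \emph{Passes:} the data set is read $R$ times in the given order, so that $T=nR$.
\item \emph{Uniform replay:} each read is drawn independently and uniformly from the data set, and its index is not shown.
\end{itemize}
An algorithm \emph{succeeds} on a family of instances if, for each of them, its output is $\epsilon$-accurate with probability at least $2/3$. For the upper bounds, we use the grid step and word length
\[
\eta\Let 1/\lceil 8H/\epsilon\rceil,\qquad \beta\Let\lceil\log_2(4/\eta+2)\rceil=\ord\big(\ln(H/\epsilon)\big).
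\]
A word of $\beta$ bits holds $-\infty$ or any multiple of $\eta$ in $[-2,2]$.

\subsection{Preliminary lemmas}
The first lemma shows that MP-FQI recovers $\theta\opt$ from any covering data set.

\begin{Lem}[Fixed point of MP-FQI]\label{lem:fixed}
Under Assumption~\ref{as:real}, we have $[F_i]_j+[\theta\opt]_j\le G_i\boxtimes(\gamma\theta\opt)$ for all $i,j$, with equality if feature $j$ is tight at $z_i$. In particular, $\mathbf D\theta\opt=\theta\opt$ if the data set is covering.
\end{Lem}

All of our lower bounds use the following \emph{coordinate features}. A state is a pair $x=(\varphi_1,\varphi_2)$ of vectors in $([-1,1]\cup\{-\infty\})^p$, each with a finite entry. The action space is $\U=\{1,2\}$, and $f(x,u)=\varphi_u$.

Let $p=4d$. A \emph{partial vector} is an element $a$ of $([0,1]\cup\{*\})^d$ with at least one entry different from $*$. For $\xi\in[0,1]^d$, define
\[
\rho(\xi,a)\Let\max\big\{|[\xi]_i-[a]_i|:\ [a]_i\ne*\big\}.
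\]
Let $\psi(a)\Let(-a,a)\in\Rl^{2d}$, with $-\infty$ in both positions of each $*$. A \emph{rule} is a pair $(a,b)$ of partial vectors. We identify it with the sample that has state $(\varphi,\varphi)$, action $1$, reward $0$, and next state $(\varphi^+,\varphi^+)$, where
\[
\varphi=\big(\psi(b),\gamma\psi(a)\big),\qquad \varphi^+=\big(\psi(a),-\infty,\ldots,-\infty\big).
\]
The rule is \emph{valid} for $\xi$ if $\rho(\xi,b)\le\gamma\rho(\xi,a)$, and \emph{exact} if both sides are zero. A valid rule thus says that if $\xi$ agrees with $a$, then it agrees with $b$.

\begin{Lem}[Encoding of rules]\label{lem:encode}
For each $\xi\in[0,1]^d$, there is an MDP $\mathcal M_\xi$ that satisfies Assumption~\ref{as:real} with the coordinate features and $\theta\opt=(\xi,-\xi,\gamma\xi,-\gamma\xi)$, such that:
\begin{enumerate}
\item[(i)] every rule that is valid for $\xi$ is a transition of $\mathcal M_\xi$;
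\item[(ii)] at an exact rule, every finite feature is tight;
\item[(iii)] if $\norm{\xi-\xi'}_\infty>\epsilon$, no policy is $\epsilon$-accurate for both $\mathcal M_\xi$ and $\mathcal M_{\xi'}$.
\end{enumerate}
\end{Lem}

The construction is unaffected if we repeat a feature together with its coefficient, so it applies to every $p\ge4d$. We may likewise delete any of the last $2d$ features that equals $-\infty$ at all the rules in use. The last lemma is a standard entropy estimate.

\begin{Lem}[Entries of a dense set]\label{lem:dense}
Let $X$ be uniform on a subset of density $\alpha>0$ of a finite product $\W\times\cdots\times\W$. Over any $M$ distinct entries of $X$, the average $\TV$ distance from the uniform law on $\W$ is at most $\sqrt{\ln(1/\alpha)/(2M)}$.
\end{Lem}

\section{Independent samples}\label{sec:iid}

In this section, the points $z_1,\ldots,z_n$ are drawn independently from an unknown $\kappa$-covering distribution.

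\subsection{Algorithm}
Algorithm~\ref{alg:inc} is the incremental form of MP-FQI. It starts from an upper bound on $\theta\opt$ and applies the update of each sample as soon as the sample is read. It stores only the current parameter, which takes $p\beta$ bits.

\begin{algorithm}[ht]
\caption{Incremental MP-FQI}\label{alg:inc}
\begin{algorithmic}[1]
\REQUIRE samples; discount factor $\gamma$; features $f$; grid step $\eta$.
\ENSURE MP coefficients $\theta$ and a greedy policy for $Q_\theta$.
\STATE $\theta\gets e$;
\FOR{each sample $i$ that is read}
\STATE $y\gets G_i\boxtimes(\gamma\theta)$;
\STATE $[\theta]_j\gets\min\{[\theta]_j,\lceil y-[F_i]_j\rceil_\eta\}$ for all $j$ with $[F_i]_j>-\infty$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Define $R_0\Let\lceil H\ln(4/\epsilon)\rceil$ and $n_0\Let\lceil8\kappa^{-1}\ln(6pR_0)\rceil$. The usual contraction argument gives the following benchmark.

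\begin{Prop}[Complexity of incremental MP-FQI]\label{prop:inc}
Let Assumption~\ref{as:real} hold. On a covering data set, Algorithm~\ref{alg:inc} returns an $\epsilon$-accurate policy after $R_0$ passes. On $n\ge n_0$ independent samples from a $\kappa$-covering distribution, it succeeds with any $T\ge2n_0R_0$ reads, made either in passes or by uniform replay.
\end{Prop}

An algorithm that can store $n_0$ samples needs to read each of them only once. Our first main result shows that a substantially smaller memory gives almost no advantage over Algorithm~\ref{alg:inc}.

\begin{Thm}[Lower bound for independent samples]\label{thm:iid}
There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer such that $\gamma^k>\epsilon$ and $p\ge Ck\ln(2kS)$. Consider an algorithm with $S$ bits of memory that succeeds, with the coordinate features, for all MDPs satisfying Assumption~\ref{as:real} and all $\kappa$-covering distributions. Suppose that either
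\begin{enumerate}
\item[(a)] it reads in passes and $Ck^8S\le1/\kappa$, or
\item[(b)] it reads by uniform replay and $Ck^{13}S^3\le1/\kappa$.
\end{enumerate}
Then, its sample size $n$ and its number of reads $T$ satisfy
\[
n\ge\frac1{2\kappa}\qquad\text{and}\qquad T>\frac{k}{10\kappa}.
\]
\end{Thm}

The hard instance contains $k$ rare transitions. Each of them reveals one block of $\theta\opt$, but it looks like an uninformative transition until the preceding block is known. We prove that a small memory cannot retain such a transition before it can be recognized. The algorithm must therefore wait about $1/\kappa$ reads for each block in turn.

\begin{Rem}[Necessity of replay]\label{rem:replay}
The largest $k$ with $\gamma^k>\epsilon$ satisfies $\frac14H\ln(1/\epsilon)\le k\le H\ln(1/\epsilon)$. Suppose that the hypotheses of Theorem~\ref{thm:iid} hold for this $k$. Then $R_0=\ord(k)$ and $k=\ord(p)$, so the necessary conditions on $(n,T)$ match those of Proposition~\ref{prop:inc} up to a factor $\ord(\ln p)$. With $n_0$ samples, $\Omega(k/\ln p)$ passes are required. With one pass, $\Omega(k/\ln p)$ times as many samples are required. For passes, these conclusions persist up to a memory of order $1/(k^8\kappa)$, which is linear in $1/\kappa$, as long as $p\gtrsim k\ln(1/\kappa)$.
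\end{Rem}

\section{Samples in arbitrary order}\label{sec:order}

We now allow any covering data set, of any size and in any order. Here we determine the number of passes also when $p$ is small compared with the horizon. The relevant quantity is
\[
\Lambda\Let p/\log_2S .
\]

\subsection{Algorithm}
Let $\Theta$ be the set of vectors in $[-1,1]^p$ whose entries are multiples of $\eta$. Sample $i$ \emph{refutes} $\vartheta\in\Theta$ if
\begin{equation}\label{eq:refute}
\lfloor F_i\rfloor_\eta\boxtimes\vartheta>\lceil G_i\rceil_\eta\boxtimes(\gamma\vartheta)+\eta .
\end{equation}
Algorithm~\ref{alg:buffer} keeps an estimate $\theta$ and a buffer of rounded samples. Together, they define the set of \emph{candidates}
\[
\V\Let\{\vartheta\in\Theta:\ \vartheta\not\le\theta,\ \text{and no sample in the buffer refutes }\vartheta\}.
\]
This set is not stored, but enumerated when needed. A sample enters the buffer only if it refutes a noticeable fraction of the candidates. At the end of a pass, few of the remaining candidates can exceed $\theta\opt$ by much, which allows the estimate to be raised safely.

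The threshold rule resembles progressive greedy methods for streaming set cover~\cite{Chakrabarti16b}. The analysis uses the fact that $p$ samples determine the solution, as in Clarkson's algorithm~\cite{Clarkson95}.

\begin{algorithm}[ht]
\caption{Max-plus fitting with a selective buffer}\label{alg:buffer}
\begin{algorithmic}[1]
\REQUIRE samples; discount factor $\gamma$; features $f$; grid step $\eta$; memory $S$.
\ENSURE MP coefficients $\theta$ and a greedy policy for $Q_\theta$.
\STATE $K\gets p^2\lceil\sqrt S\rceil$; $\theta\gets-e$; start with an empty buffer;
\WHILE{$\V\ne\emptyset$}
\STATE $s\gets\lfloor p|\V|/K\rfloor$;
\FOR{$i\in[1:n]$}
\STATE store $(\lfloor F_i\rfloor_\eta,\lceil G_i\rceil_\eta)$ if sample $i$ refutes more than $|\V|/K$ current candidates;
\ENDFOR
\IF{$|\V|>s$}
\STATE for each $j$, let $[w]_j$ be the $(s+1)$-th largest term of the list $([\vartheta]_j)_{\vartheta\in\V}$;
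\STATE $\theta\gets\max\{\theta,w\}$, entrywise;
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
The number of passes of Algorithm~\ref{alg:buffer} does not depend on $n$, and depends on the horizon only through the word length.

\begin{Thm}[Complexity of the selective buffer]\label{thm:buffer}
Let Assumption~\ref{as:real} hold, let the data set be covering, and let $S\ge(p\beta)^8$. Then, Algorithm~\ref{alg:buffer} uses at most $S$ bits of memory and returns an $\epsilon$-accurate policy after at most $\lfloor2\Lambda\beta\rfloor+1$ passes.
\end{Thm}

The proof uses only the bounds on the data and the fact that $\theta\opt\in[-1,1]^p$ is a fixed point of $\mathbf D$. Hence, the algorithm also approximates the limit of MP-FQI without realizability, whenever that limit lies in $[-1,1]^p$. For comparison, the fixed-point method of~\cite{Chen24} needs a number of evaluations of $\mathbf D$ that is polynomial in $p$ and $\beta$, but it makes no use of additional memory. The streaming version of Clarkson's algorithm~\cite{Assadi19} does use it, but its number of passes grows with $\ln n$.

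Our second main result is a nearly matching lower bound.

\begin{Thm}[Lower bound for arbitrary order]\label{thm:order}
Let $p\ge8$ and $S\ge16R^3$. Suppose that, for the coordinate features and every $n$, some algorithm with $S$ bits of memory and $R\ge1$ passes succeeds on all covering data sets of size $n$ from MDPs satisfying Assumption~\ref{as:real}. Then,
\begin{equation}\label{eq:order}
\ln(1/\epsilon)\le R\left(\frac6H+\frac{300\ln(2+\Lambda)}{\Lambda}\right).
\end{equation}
\end{Thm}

The proof winds a chain of $2R$ pointers around a cycle of parameter blocks. Each revolution writes one more digit into every block. A fixed number of parameters can therefore force a number of passes proportional to $\ln(1/\epsilon)$.

Let $R\opt\ge1$ be the least number of passes with which $S$ bits of memory suffice for all features, all $n$, and all covering data sets under Assumption~\ref{as:real}.

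\begin{Cor}[Optimal number of passes]\label{cor:passes}
There are absolute constants $c,C>0$ such that, for $p\ge8$, $\epsilon\le\min\{1/4,1/H\}$, and $S\ge(p\beta)^8$,
\[
c\,\min\Big\{H,\frac{\Lambda}{\ln(2+\Lambda)}\Big\}\ln\frac1\epsilon\ \le\ R\opt\ \le\ 1+C\min\{H,\Lambda\}\ln\frac1\epsilon .
\]
These bounds determine $R\opt$ up to a factor $\ord(\ln H)$, and up to a constant factor if $\Lambda\ge H\ln H$ or $\Lambda\le1$.
\end{Cor}

In particular, under these conditions MP-FQI is optimal up to a constant factor for all memory sizes up to $2^{p/(H\ln H)}$. At the other end of the trade-off, we have the following.

\begin{Cor}[Size of a one-pass summary]\label{cor:one}
Let $p\ge8$, $\ln(1/\epsilon)\ge4$, and $S\ge16$. If $R\opt=1$, then $S\ge(1/\epsilon)^{cp}$ for an absolute constant $c>0$. Conversely, $(H/\epsilon)^{\ord(p)}$ bits suffice for one pass.
\end{Cor}

\begin{Rem}[Comparison with the one-pass variants of MP-FQI]
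With matrix entries of $\beta'$ bits, v-MP-FQI is a one-pass algorithm with $2pq\beta'$ bits of memory. By Corollary~\ref{cor:one}, it can match MP-FQI on all covering data sets only if $q\beta'$ is exponential in $p$, however the test functions are chosen. The alternative implementation in~\cite[Prop.~3.7]{Liu24} solves the empirical Bellman equation from a $p\times p$ matrix, provided that the Bellman image of every feature is MP-linear on the data. Corollary~\ref{cor:one} shows that realizability alone does not allow a summary of that size.
\end{Rem}

\section{Final remarks}\label{sec:final}

We have shown that rereading the data is unavoidable for realizable MP-linear problems when the memory is limited, and we have determined the required amount up to logarithmic factors. Since the hard instances are deterministic, the lower bounds also hold for any class of stochastic MDPs that contains them. The policy guarantees of our algorithms concern deterministic MDPs only.

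The lower bounds have three limitations. They do not cover algorithms that choose which sample to read, as in prioritized replay, or that reshuffle the data between passes. They are worst-case statements over features, and do not exclude small summaries for features on a low-dimensional grid. Finally, the data sets used for Theorem~\ref{thm:order} can have size superpolynomial in $S$, whereas Theorem~\ref{thm:iid} already applies to sample sizes polynomial in $k$, $S$, and $\ln p$.

We have not closed the gaps of $\ln p$ in Remark~\ref{rem:replay} and $\ln H$ in Corollary~\ref{cor:passes}. It is also open whether the number of passes of Algorithm~\ref{alg:buffer}, which enumerates a grid, can be attained in time polynomial in $n$, $p$, $\beta$, and $S$.

\appendix

\section{Technical proofs}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}
Exchanging the maxima over features and actions, and using the Bellman equation, we obtain
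\[
G_i\boxtimes(\gamma\theta\opt)=r_i+\gamma\max_uQ\opt(x_i^+,u)=Q\opt(z_i)=F_i\boxtimes\theta\opt .
\]
The claims now follow from the definitions of tightness and of $\mathbf D$.

\subsection{Proof of Lemma~\ref{lem:encode}}
We have $\psi(a)\boxtimes(\xi,-\xi)=\rho(\xi,a)$. Hence, for a rule $(a,b)$,
\[
\varphi\boxtimes\theta\opt=\max\{\rho(\xi,b),\gamma\rho(\xi,a)\},\qquad \varphi^+\boxtimes\theta\opt=\rho(\xi,a).
\]
Distinct rules have distinct vectors $\varphi$. At the state-action pair of each valid rule, let $\mathcal M_\xi$ make the transition of that rule. From any other pair $z$, let it move to $(f(z),f(z))$ with reward $(1-\gamma)Q_{\theta\opt}(z)$. This reward lies in $[-1,1]$ because $|Q_{\theta\opt}|\le2$ and $\gamma\ge1/2$. In both cases, $Q_{\theta\opt}$ satisfies the Bellman equation. Being bounded, it equals $Q\opt$. This proves~(i).

At an exact rule, every finite term in $\varphi\boxtimes\theta\opt$ is zero, which proves~(ii).

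For (iii), suppose that $[\xi]_i-[\xi']_i>\epsilon$ and let $c$ be the midpoint of these two numbers. Consider the state $(\varphi_1,\varphi_2)$ whose only finite entries are $[\varphi_1]_i=-c$ and $[\varphi_2]_{d+i}=c$. In $\mathcal M_\xi$, its two actions have the values $[\xi]_i-c$ and $c-[\xi]_i$, so an $\epsilon$-accurate policy takes action $1$. In $\mathcal M_{\xi'}$, it takes action $2$.

\subsection{Proof of Lemma~\ref{lem:dense}}
The relative entropy of $X$ with respect to the uniform law on the product is $\ln(1/\alpha)$. By subadditivity of entropy, the relative entropies of the entries sum to at most $\ln(1/\alpha)$. Pinsker's and Jensen's inequalities give the claim.

\subsection{Proof of Proposition~\ref{prop:inc}}
By Lemma~\ref{lem:fixed} and monotonicity, the iterates are nonincreasing and satisfy $\theta\opt\le\theta\le e$. Suppose that $\theta\le\theta\opt+\Delta e$ before a covering stretch of reads. Reading a sample at which feature $j$ is tight gives $[\theta]_j\le[\theta\opt]_j+\gamma\Delta+\eta$. Thus, the stretch replaces $\Delta$ by $\gamma\Delta+\eta$. After $R_0$ disjoint covering stretches,
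\[
0\le\theta-\theta\opt\le(2\gamma^{R_0}+\eta H)e\le\epsilon e ,
\]
and the greedy policy is $\epsilon$-accurate. This proves the first claim.

For independent samples read in passes, take $\min\{\lfloor n/n_0\rfloor,R_0\}$ disjoint segments of length $n_0$. They are all covering except with probability $R_0p\exp(-\kappa n_0)\le1/6$. Since $R\lfloor n/n_0\rfloor\ge T/(2n_0)\ge R_0$, the reads then contain $R_0$ covering stretches.

For uniform replay, the Chernoff bound shows that the empirical distribution is $\kappa/2$-covering except with probability $p\exp(-\kappa n/8)\le1/6$. In that case, the first $R_0$ stretches of $n_0$ reads are all covering except with probability $R_0p\exp(-\kappa n_0/2)\le1/6$.

\subsection{Proof of Theorem~\ref{thm:iid}}
Set $N=500k^7S$ in case (a). Set $N=C_2k^{12}S^3$ in case (b), where the absolute integer constant $C_2\ge500$ is chosen in Step~6. Let $m=\lceil\log_2(10k^2N)\rceil$. For $C$ large enough, the hypotheses imply
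\[
kN\kappa\le1/2\qquad\text{and}\qquad p\ge4(k+1)m .
\]

\emph{Step 1: The instances.}
Split $d=(k+1)m$ coordinates into blocks $0,\ldots,k$ of size $m$. Let $v_0=0$, and let $v_1,\ldots,v_k$ be independent and uniform in $\{0,1\}^m$. Write $v=(v_1,\ldots,v_k)$, and let $\xi$ equal $\gamma^tv_t$ on block $t$.

A \emph{symbol} is a pair $\omega=(y,y')\in\W\Let\{0,1\}^m\times\{0,1\}^m$. The rule of \emph{type} $t\in[1:k]$ with symbol $\omega$ has $a=\gamma^{t-1}y$ on block $t-1$ and $b=\gamma^ty'$ on block $t$, with $*$ elsewhere. If $y\ne v_{t-1}$, then $\gamma\rho(\xi,a)=\gamma^t\ge\rho(\xi,b)$, so the rule is valid. Each sample is drawn as follows:
\begin{itemize}
\item for each $t$, with probability $\kappa$ it is the \emph{needle} of type $t$, with symbol $(v_{t-1},v_t)$;
\item for each $t$, with probability $(N-1)\kappa$ it is a \emph{decoy} of type $t$, with a symbol that is uniform subject to $y\ne v_{t-1}$;
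\item otherwise, it is the \emph{filler}, of type $0$, which has $a=b=0$ on block $0$ and $*$ elsewhere.
\end{itemize}
All of these rules are valid, and the needles and the filler are exact. Among the last $2d$ features, those of block $k$ are never finite, and we delete them. By Lemma~\ref{lem:encode}, we obtain a $\kappa$-covering distribution for $\mathcal M_\xi$.

\emph{Step 2: Reduction to guessing $v_k$.}
Since $\gamma^k>\epsilon$, Lemma~\ref{lem:encode}(iii) shows that a policy is $\epsilon$-accurate for at most one value of $v_k$. After fixing the seed, we thus have a deterministic algorithm that guesses $v_k$ with probability at least $2/3$, on average over $v$.

If no needle of type $k$ is read, then the reads are independent of $v_k$. Hence, $2/3\le\kappa\min\{n,T\}+2^{-m}$, which gives
\begin{equation}\label{eq:nT}
\min\{n,T\}\ge1/(2\kappa).
\end{equation}
Suppose for contradiction that $T\kappa\le k/10$. From now on, let the symbols of the decoys be uniform on all of $\W$ and independent of $v$. By coupling each decoy with its original version, we see that this changes the success probability by at most $TkN\kappa2^{-m}\le0.01$.

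\emph{Step 3: The level.}
Define a \emph{level} that starts at $0$ and rises from $t-1$ to $t$ when a needle of type $t$ is read. For any $w>0$, the probability that level $t-1$ is reached and is then left within $w$ reads is at most $1.01w\kappa$. In case (a), this follows by conditioning on the positions of the needles of types below $t$. These determine when level $t-1$ is reached, and every position then holds a needle of type $t$ with probability at most $\kappa/(1-k\kappa)$. In case (b), given the data set, the probability is at most $w$ times the fraction of needles of type $t$, and this fraction has mean $\kappa$.

If level $k$ is reached within $T$ reads, then at least $k/2$ of the waiting times are at most $2T/k$. By Markov's inequality,
\begin{equation}\label{eq:level}
\PP(\text{level $k$ is reached})\le4.04\,T\kappa/k\le0.41 .
\end{equation}

\emph{Step 4: Hidden turns.}
Partition the $n$ samples in case (a), or the $T$ reads in case (b), into consecutive \emph{intervals} with lengths in $[\ell,2\ell)$. The integer $\ell$ is chosen below. A \emph{turn} is one traversal of an interval. The \emph{transcript} is the list of memory states at the ends of the turns.

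The \emph{layout} records the type at each position of each interval and the number of needles of each type in each interval. In case (b), it also records the type of each sample of the data set and whether it is a needle. The layout is independent of $v$. It is \emph{good} if no interval contains two needles and, in case (b), the data set is regular in the sense of Step~6.

Fix a good layout. It determines the level at the end of each turn. If an interval contains a needle of type $t$, then the position of that needle is uniform among the positions of type $t$ in the interval, independently across intervals. Call a turn \emph{hidden} if its interval contains a needle of type $t$ and the current level $j$ satisfies $j\le t-2$. The symbol $(v_{t-1},v_t)$ of that needle is then uniform on $\W$ and independent of $v_1,\ldots,v_j$. The needle of a turn that is not hidden is determined by $v_1,\ldots,v_j$, where $j$ is the level at the end of the turn.

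In Steps 5 and 6, we construct an \emph{ideal} transcript. Up to the end of a turn at level $j$, it depends on $v$ only through $v_1,\ldots,v_j$. If the final level is below $k$, it therefore leads to a correct guess with probability at most $2^{-m}$. Let $\delta$ be the $\TV$ distance between the real and ideal laws of the pair ($v$, transcript), given the layout. We will show that
\begin{equation}\label{eq:goal}
\PP(\text{layout not good})+\EE[\delta\,\mathbf 1_{\text{good}}]\le0.1 .
\end{equation}
With \eqref{eq:level}, the success probability is then at most $0.01+0.41+2^{-m}+0.1<2/3$, which is the desired contradiction.

\emph{Step 5: Proof of \eqref{eq:goal} for passes.}
Take $\ell=\lceil1/(10k^3\kappa)\rceil$, which is at most $n$ by \eqref{eq:nT}. At most $n(\ell-1)$ pairs of positions share an interval. Since $n\kappa\le k/10$, the layout fails to be good with probability at most $n(\ell-1)(k\kappa)^2\le0.01$.

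Fix a good layout. The \emph{content} of an interval $J$ is its tuple of symbols. Let $U_J$ be the uniform law on contents, and let $P_J$ be the law of the content given $v$. If $J$ has no needle, then $P_J=U_J$. Otherwise, let $\omega_J$ be the symbol of its needle and $M_J$ the number of positions of that type in $J$. Then, $P_J$ is obtained from $U_J$ by overwriting a random one of these $M_J$ positions with $\omega_J$. Given $v$, the contents of different intervals are independent.

For a partial transcript, let $A_J$ be the set of contents that produce the recorded final state from the recorded initial state in each turn of $J$ so far. Given $v$, a complete transcript has real probability $\prod_JP_J(A_J)$.

Generate the ideal transcript turn by turn. In a hidden turn of $J$, draw a fresh content from $U_J(\cdot\mid A_J)$. In any other turn, draw it from $P_J(\cdot\mid A_J)$, or from $U_J(\cdot\mid A_J)$ if $P_J(A_J)=0$. Then, run the algorithm on this content from the last recorded state. This process has the property required in Step~4.

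The hidden turns of an interval precede its other turns. Let $A_J^\circ$ be the set $A_J$ after the last hidden turn of $J$, or the set of all contents if there is no such turn. Define
\[
Z_J\Let P_J(A_J^\circ)/U_J(A_J^\circ).
\]
Consider a transcript of positive ideal probability given $v$. If all $Z_J$ are positive, then the conditional probabilities telescope, and its ideal probability is $\prod_JP_J(A_J)/Z_J$. If some $Z_J$ is zero, then its real probability is zero. In both cases, the real probability is $\prod_JZ_J$ times the ideal one. Therefore, with expectations taken in the ideal process,
\begin{equation}\label{eq:ratio}
\delta=\EE\Big(1-\prod_JZ_J\Big)_+\le\sum_J\EE(1-Z_J)_+ .
\end{equation}

Consider an interval $J$ with a hidden turn; for all others, $Z_J=1$. Let $\bar\mu$ be the average law of the $M_J$ relevant entries under $U_J(\cdot\mid A_J^\circ)$. By Bayes' rule, $Z_J=|\W|\,\bar\mu(\omega_J)$. In the ideal process, $\omega_J$ is uniform and independent of $A_J^\circ$. Lemma~\ref{lem:dense} and convexity of $\TV$ therefore give
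\[
\EE\big[(1-Z_J)_+\mid A_J^\circ\big]=\TV(\bar\mu,\text{uniform})\le\sqrt{\frac{\ln(1/U_J(A_J^\circ))}{2M_J}} .
\]
Each hidden turn multiplies $U_J(A_J)$ by the conditional probability of the new memory state. In expectation, it thus increases $\ln(1/U_J(A_J))$ by the entropy of that state, which is at most $S$. There are at most $R$ such turns, so $\EE(1-Z_J)_+\le\sqrt{RS/(2M_J)}$.

It remains to average over the layout. The expected number of needles is $nk\kappa$. Given that a position holds a needle, the number of positions of its type in its interval is $1+B$, where $B$ is binomial with at least $\ell-1$ trials and parameter $N\kappa$. Hence, $\EE[1/(1+B)]\le1/(\ell N\kappa)$. Using \eqref{eq:ratio} and $n\kappa\sqrt R\le T\kappa\le k/10$, we obtain
\[
\EE[\delta\,\mathbf 1_{\text{good}}]\le nk\kappa\sqrt{\frac{RS}{2\ell N\kappa}}\le\frac{k^2}{10}\sqrt{\frac{5k^3S}{N}}=0.01 .
\]

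\emph{Step 6: Proof of \eqref{eq:goal} for uniform replay.}
Let $M_0=C_1k^4S$, where $1\le C_1\le C_2/2$ is an absolute constant, and take $\ell=\lceil M_0/(N\kappa)\rceil$. Then $\ell\le T$ by \eqref{eq:nT}, and $M_0\le\ell N\kappa\le2M_0$.

The \emph{pool} of type $t$ is the list of symbols of the $n_t$ decoys of type $t$ in the data set. Call the data set \emph{regular} if it has at most $100nk\kappa$ needles and $nN\kappa/2\le n_t\le2nN\kappa$ for all $t\in[1:k]$. In that case, $n_t\ge N/4$ by \eqref{eq:nT}. By the inequalities of Markov and Chebyshev, regularity fails with probability at most $0.01+\ord(k/N)$.

Given a regular data set, each read is a needle with probability at most $100k\kappa$. The expected number of needle reads is therefore at most $10k^2$. The probability that two of them share an interval is $\ord(k^3\ell\kappa)=\ord(k^3M_0/N)$.

Fix a good layout. The entries of the pools are independent, uniform, and independent of $v$. Given $v$ and the pools, the transcript is a Markov chain. Define the ideal chain by replacing the needle of each hidden turn with a draw from the pool of its type. This chain has the property required in Step~4.

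Consider a hidden turn whose needle has type $t$, and let $M$ be the number of its reads of type $t$. For an initial state $s\in\{0,1\}^S$, let $K_0(s)$ be the law of the final state when all symbols are drawn from the pools. Let $K_\omega(s)$ be that law when a random read of type $t$ is overwritten with $\omega$. Define
\[
\Gamma(s)\Let\frac1{|\W|}\sum_{\omega\in\W}\TV\big(K_\omega(s),K_0(s)\big),
\]
which is a function of the pools. In the ideal chain, the symbol of the needle is uniform and independent of the initial state and the pools. Coupling the two chains turn by turn, we obtain
\begin{equation}\label{eq:hybrid}
\delta\le\sum_{\text{hidden turns}}\EE\max_s\Gamma(s).
\end{equation}

To bound one term, condition on all pools other than that of type $t$. We use two observations.

First, fix the pool of type $t$ as well. The $M$ draws from it are independent, so their mutual informations with the final state sum to at most $S$. By Pinsker's inequality and convexity, the average of $\TV(K_\omega(s),K_0(s))$ over the entries $\omega$ \emph{of this pool} is at most $\sqrt{S/M}$.

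Second, a given entry of the pool is drawn during the turn with probability at most $M/n_t$. Changing that entry therefore changes $\TV(K_\omega(s),K_0(s))$ by at most $2M/n_t$, for each fixed $\omega$ and $s$.

Now replace a random entry of the pool by an independent uniform symbol $\omega$. The new pool has the same law as the old one, and $\omega$ is a uniformly chosen entry of it. The two observations then give $\EE\Gamma(s)\le\sqrt{S/M}+2M/n_t$ for each fixed $s$. By the second observation and the bounded differences inequality, $\Gamma(s)-\EE\Gamma(s)$ is sub-Gaussian with variance factor $M^2/n_t$. The expected maximum of $2^S$ such variables is at most $M\sqrt{2S/n_t}$; see~\cite[Thm.~6.2 and Sec.~2.5]{BLM13}. Hence,
\begin{equation}\label{eq:gamma}
\EE\max_s\Gamma(s)\le\sqrt{S/M}+4M\sqrt{S/n_t}.
\end{equation}

Finally, consider a needle read from a regular data set. The number $B$ of decoy reads of its type in its interval is binomial, with between $\ell-1$ and $2\ell$ trials and parameter $n_t/n\in[N\kappa/2,2N\kappa]$. On a good layout, $M=1+B$. We have $\EE[1/(1+B)]\le2/M_0$ and $\EE[1+B]\le9M_0$. Summing \eqref{eq:gamma} over the needle reads in \eqref{eq:hybrid}, we bound the left-hand side of \eqref{eq:goal} by
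\[
0.01+\ord\left(\frac{k^3M_0}{N}+k^2\sqrt{\frac S{M_0}}+k^2M_0\sqrt{\frac SN}\right)=0.01+\ord\left(\frac1{\sqrt{C_1}}+\frac{C_1}{\sqrt{C_2}}\right).
\]
Choosing first $C_1$ and then $C_2$ large enough proves \eqref{eq:goal}, and hence the theorem.

\subsection{Proof of Theorem~\ref{thm:buffer}}
Let $\bar\theta=\lfloor\theta\opt\rfloor_\eta\in\Theta$. No sample refutes $\bar\theta$, because Lemma~\ref{lem:fixed} gives
\[
\lfloor F_i\rfloor_\eta\boxtimes\bar\theta\le F_i\boxtimes\theta\opt\le G_i\boxtimes(\gamma\theta\opt)\le\lceil G_i\rceil_\eta\boxtimes(\gamma\bar\theta)+\eta .
\]
For each $j$, choose a sample $i(j)$ at which feature $j$ is tight. Suppose that none of these samples refutes $\vartheta$, and let $\Delta=\max_j[\vartheta-\theta\opt]_j$. By \eqref{eq:refute} and Lemma~\ref{lem:fixed}, we have for each $j$
\[
[F_{i(j)}]_j+[\vartheta]_j\le G_{i(j)}\boxtimes(\gamma\vartheta)+3\eta\le[F_{i(j)}]_j+[\theta\opt]_j+\gamma\Delta+3\eta .
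\]
Hence, $\Delta\le\gamma\Delta+3\eta$, that is,
\begin{equation}\label{eq:safe}
\vartheta\le\theta\opt+3\eta He .
\end{equation}

Consider a pass that starts with $V_0$ candidates. The set $\V$ only shrinks. At the end of the inner loop, a stored sample refutes no candidate, and any other sample refutes at most $V_0/K$ candidates. Thus, at most $s=\lfloor pV_0/K\rfloor$ candidates violate \eqref{eq:safe}. It follows that $w$, if it is computed, satisfies \eqref{eq:safe}. By induction, so does $\theta$.

After the update, each remaining candidate exceeds $w$ in some entry, and at most $s$ candidates do so in any given entry. Whether or not the update takes place, the pass therefore ends with at most
\[
ps\le p^2V_0/K\le V_0/\sqrt S
\]
candidates. Since $|\Theta|\le2^{p\beta}$, the set $\V$ is empty after at most $\lfloor2\Lambda\beta\rfloor+1$ passes. As $\bar\theta$ is never refuted, we then have $\bar\theta\le\theta$. Consequently, $-\eta e\le\theta-\theta\opt\le3\eta He$, and the greedy policy is $\epsilon$-accurate.

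Each stored sample multiplies the positive integer $|\V|$ by less than $1-1/K$. The buffer therefore never holds more than $K\ln|\Theta|+1\le Kp\beta$ samples, each of $2p\beta$ bits. Including $\theta$, $s$, and the length of the buffer, the memory is at most $4Kp^2\beta^2\le8p^4\beta^2\sqrt S$. This is at most $S$ because $S\ge(p\beta)^8$ and $\beta\ge3$.

\subsection{Proof of Theorem~\ref{thm:order}}
Let $k=2R$.

\emph{Step 1: The parameters.}
We choose an even number $L\ge2$ of blocks, a block size $m$, and a base $D\ge2$ such that
\[
4mL\le p\qquad\text{and}\qquad N\Let D^m\ge S^3 .
\]
Let $m_0=\lceil3\log_2S\rceil\le4\log_2S$. If $p\ge8m_0$, take $D=2$, $m=m_0$, and $L=2\lfloor p/(8m_0)\rfloor$. Then, $\Lambda/32\le L\le\Lambda/12$. Otherwise, take $L=2$, $m=\lfloor p/8\rfloor\ge p/16$, and $D=\lceil S^{3/m}\rceil$. Then $\Lambda<32$, and both $\ln(D-1)$ and $\ln(4L)/L$ are at most $48\ln(2)/\Lambda$.

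Define $\lambda\Let\gamma(4L)^{-1/L}/(D-1)$. Since $\ln(1/\gamma)\le2/H$, we have in both cases
\begin{equation}\label{eq:lambda}
\ln(1/\lambda)\le\frac2H+\frac{100\ln(2+\Lambda)}{\Lambda}.
\end{equation}
Moreover, $D\lambda^L\le1/(2L)$ and $(4L)^{-1/L}\le\exp(-1/L)\le1-1/(2L)$. Therefore,
\begin{equation}\label{eq:gap}
\lambda(D-1)\le\gamma(1-D\lambda^L).
\end{equation}
We will show that success implies $\lambda^{k+1}\le\epsilon$. Together with \eqref{eq:lambda} and $k+1\le3R$, this gives \eqref{eq:order}. Suppose, then, that $\lambda^{k+1}>\epsilon$.

\emph{Step 2: The digits.}
Let $\W=\{0,\ldots,D-1\}^m$, so that $|\W|=N$. Index the blocks by the residues $h$ modulo $L$, and let $I_h$ be the set of $t\in[1:k]$ congruent to $h$. Encode a string $y=(y_t)_{t\in I_h}$ with letters in $\W$ by the vector
\[
E_h(y)\Let\sum_{t\in I_h}\frac{\lambda^t}{D-1}\,y_t\in\R^m .
\]
The empty string is encoded by $0$. Put $\sigma=1/(1-\lambda^L)$. By \eqref{eq:gap}, $\sigma\lambda\le1$, so $E_h(y)\in[0,1]^m$. If two strings agree at all indices up to $j$, then
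\begin{equation}\label{eq:near}
\norm{E_h(y)-E_h(y')}_\infty\le\sigma\lambda^{j+1}.
\end{equation}
If they first differ at index $j$, then \eqref{eq:gap} gives
\begin{equation}\label{eq:far}
\norm{E_h(y)-E_h(y')}_\infty\ge\frac{\lambda^j}{D-1}-\sigma\lambda^{j+L}=\sigma\lambda^j\,\frac{1-D\lambda^L}{D-1}\ge\frac{\sigma\lambda^{j+1}}{\gamma}.
\end{equation}

\emph{Step 3: The instances.}
For each $t\in[1:k]$, let $g_t$ be a table with independent uniform entries in $\W$, indexed by tuples $(y_{t-1},y_{t-1-L},y_{t-1-2L},\ldots)$. Only positive indices occur in these tuples, so $g_1$ has a single entry. The tables are independent. Define recursively
\[
v_t=g_t(v_{t-1},v_{t-1-L},\ldots),
\]
and let $\xi\in[0,1]^{mL}$ equal $E_h((v_t)_{t\in I_h})$ on block $h$.

For each block $h$ and each string $y$ indexed by $I_{h-1}$, define the string $y'$ by $y'_t=g_t(y_{t-1},y_{t-1-L},\ldots)$ for $t\in I_h$. Include in the data set the rule with $a=E_{h-1}(y)$ on block $h-1$, $b=E_h(y')$ on block $h$, and $*$ elsewhere. The size of the data set does not depend on the tables.

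If $y$ agrees with $v$ on $I_{h-1}$, then the rule is exact. Otherwise, let $j$ be the first index at which they differ. Then $y'_t=v_t$ for all $t\in I_h$ with $t\le j$, and \eqref{eq:near} and \eqref{eq:far} yield
\[
\rho(\xi,b)\le\sigma\lambda^{j+1}\le\gamma\rho(\xi,a).
\]
Thus, all rules are valid. Every block is the support of $a$ in one exact rule and the support of $b$ in another. By Lemma~\ref{lem:encode}, the rules form a covering data set for $\mathcal M_\xi$. By \eqref{eq:far}, different values of $v_k$ give vectors $\xi$ at distance at least $\lambda^{k+1}>\epsilon$. As before, we may fix the seed and obtain a deterministic algorithm that guesses $v_k$ with probability at least $2/3$.

\emph{Step 4: Pointer chasing.}
The remaining argument follows the method of Nisan and Wigderson~\cite{Nisan93}. List first the rules with even $h$, and then those with odd $h$. Since $L$ is even, the first part depends only on the tables with even index, and the second part only on those with odd index. Let $s_1,\ldots,s_k$ be the memory states at the ends of the parts during the $R$ passes. Define
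\[
\mathcal H_j=(s_1,\ldots,s_j,v_1,\ldots,v_{j-1}),\qquad \delta_j=\EE\,\TV\big(\text{law}(v_j\mid\mathcal H_j),\text{uniform}\big).
\]
The state $s_1$ depends only on the even tables, so $\delta_1=0$. Given $\mathcal H_j$, the pair $(v_j,s_{j+1})$ is a function of the tables with the parity of $j$. By induction, given $\mathcal H_j$, the even tables and the odd tables are independent, and each family is uniform on some set. The densities of the two sets multiply to the probability of the observed value of $\mathcal H_j$. Each density $\alpha$ therefore satisfies
\[
\EE\ln(1/\alpha)\le\text{entropy of }\mathcal H_j\le k(S+\ln N).
\]

For $j<k$ and $w\in\W$, let $\tau(w)$ be the $\TV$ distance from uniform of the entry $g_{j+1}(w,v_{j-L},\ldots)$, given $\mathcal H_j$. The table $g_{j+1}$ is conditionally independent of $(v_j,s_{j+1})$. Hence, $\delta_{j+1}=\EE\,\tau(v_j)$. Since $0\le\tau\le1$, Lemma~\ref{lem:dense} gives
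\[
\delta_{j+1}\le\delta_j+\EE\,\frac1N\sum_{w\in\W}\tau(w)\le\delta_j+\sqrt{\frac{k(S+\ln N)}{2N}} .
\]
We have $k^3\le S/2$. Moreover, $(S+\ln N)/N\le4/S^2$, because the left-hand side decreases in $N$ and $N\ge S^3$. It follows that $\delta_k\le S^{-1/2}\le1/4$. The output is a function of $\mathcal H_k$, so it guesses $v_k$ with probability at most $1/N+1/4<2/3$. This contradiction proves the theorem.

\subsection{Proof of Corollary~\ref{cor:passes}}
The hypothesis on $\epsilon$ gives $\beta=\ord(\ln(1/\epsilon))$. The upper bound then follows from Proposition~\ref{prop:inc} and Theorem~\ref{thm:buffer}. The latter also gives $R\opt\le p\beta$, so that $16R\opt^3\le S$. Theorem~\ref{thm:order} therefore applies and yields the lower bound.

The ratio of the two minima is at most $\ln(2+\Lambda)$. This is $\ord(\ln H)$ for $\Lambda\le H\ln H$ and $\ord(1)$ for $\Lambda\le1$. For $\Lambda\ge H\ln H$, we have $\Lambda/\ln(2+\Lambda)=\Omega(H)$, so the ratio is again $\ord(1)$. The additive term in the upper bound is absorbed because $R\opt\ge1$.

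\subsection{Proof of Corollary~\ref{cor:one}}
Apply \eqref{eq:order} with $R=1$. Since $6/H\le3$ and $\ln(1/\epsilon)\ge4$, we obtain
\[
\frac{300\ln(2+\Lambda)}{\Lambda}\ge\frac14\ln(1/\epsilon)\ge1 .
\]
This first bounds $\Lambda$ by an absolute constant, and then gives $\Lambda=\ord(1/\ln(1/\epsilon))$, which is the first claim. For the converse, apply Theorem~\ref{thm:buffer} with $S=2^{8p\beta}$.

\end{document}
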